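\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\sdp}{\mathrm{sdp}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Mom}{\mathrm{Mom}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bX}{\bar{X}}

\title{Semidefinite Approximation of Every Constraint Satisfaction Problem in Logarithmic Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well constraint satisfaction problems can be approximated with a logarithmic amount of working memory. For every such problem we give a deterministic logspace algorithm that matches the integrality gap of the basic semidefinite relaxation, up to an arbitrarily small constant. In particular, Max-Cut has a $0.878$-approximation in logspace, and under the Unique Games Conjecture logspace attains the best polynomial-time ratio of every such problem, up to the same slack. The algorithm builds a semidefinite solution from a constant number of greedy rank-one steps. Each step runs a power method that deletes heavy coordinates, and this method can be evaluated with a constant number of bits per round.
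\end{abstract}

\section{Introduction}

This paper is about the maximization problem
\begin{equation} \label{eqn:csp}
\opt(\I) = \max_{x \in [q]^N} \val_\I(x) ~, \qquad
\val_\I(x) = \sum_{c=1}^m w_c \, P_c(x_{i_{c,1}},\ldots,x_{i_{c,k}}) ~,
\end{equation}
where the weights $w_c$ sum to one and the payoffs $P_c : [q]^k \to [0,1]$ belong to a fixed finite set $\Lambda$. Max-Cut, Max-2SAT and Max-3SAT are examples. In polynomial time the picture is well understood. One can match the integrality gap of a basic semidefinite program (SDP) \citep{GW95,RS09}, and under the Unique Games Conjecture it is NP-hard to do better \citep{Rag08}.

Much less is known when the algorithm has read-only access to the instance and only logarithmic working memory. For Max-Cut, pairwise independence gives the ratio $1/2$, and we know of no earlier logspace algorithm with a larger constant on general graphs. For Max-$k$SAT, \citet{BR21} reach $\sqrt2/2$, and they single out the algorithms based on linear and semidefinite programming as the ones that seem hard to run in small space. We show that the semidefinite guarantees can all be had in deterministic logspace, for every $\Lambda$.

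Our starting point is the GECO algorithm of \citet{SGS11}, which was designed to minimize a smooth convex function over large matrices of low rank. GECO regards a matrix as a sparse combination of rank-one matrices and adds one of them at a time. Because it re-optimizes its coefficients, a crude choice of the next component is enough, and $O(\log n)$ power iterations provide one. Its iteration count is governed by smoothness and by a norm of the competitor, rather than by the dimension. These properties suit small space: a constant number of logspace steps can be composed in logspace, and $O(\log n)$ power iterations on a graph of bounded degree involve only polynomially many walks.

The obstacle is that a leading eigenvector may live on a few coordinates, in which case a step along it achieves almost nothing. We need a vector with bounded entries that makes progress on a constant fraction of the instance. We obtain one by deleting coordinates from the power method as soon as they become heavy. The resulting iteration is nonlinear, but it tolerates imprecise decisions about what is heavy, and this lets us run it without propagating carries.

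We first present and analyze the algorithm for a general class of convex objectives. We then apply it to instances of (\ref{eqn:csp}) of bounded degree, and finally to all instances.

\subsection{Related work} \label{sec:related}

Approximation in logarithmic space was studied as a complexity notion by \citet{Tan07}. Algorithms with logarithmic or polylogarithmic space were given for covering problems by \citet{BRS21} and for satisfiability by \citet{BR21}. Whether \emph{all} edges of a graph can be cut is decidable in logspace by the theorem of \citet{Rei08}, but this says nothing about nearly bipartite graphs. On instances of bounded degree, local algorithms match the basic \emph{linear} relaxation \citep{Yos11}, whose ratio for Max-Cut is $1/2$.

The usual way to solve these SDPs with few resources is the matrix multiplicative weights method \citep{AK07,Ste10,LP20}. It can be parallelized (see e.g.\ \citealp{JY11}), which leads to polylogarithmic space. However, it uses at least logarithmically many adaptive rounds, each with a matrix exponential, and composing the rounds directly costs $\log^2 n$ bits or more. The recursive spectral algorithm of \citet{Tre12} and the random walk algorithm of \citet{KS11} beat $1/2$ for Max-Cut without an SDP. They also remove vertices as they proceed, but they may need many rounds of removal, and their ratios are below $0.878$.

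Greedy rank-one methods for SDPs go back to \citet{Haz08}. From \citet{SGS11} we take the principle that a corrective step makes a weak choice of direction sufficient. They also observed that vectors with entries of equal magnitude give better smoothness than singular vectors, and they searched for such vectors heuristically. Our Theorem~\ref{thm:oracle} is a provable substitute for that search.

Several other ingredients are borrowed. Carry-free arithmetic with redundant digits is due to \citet{Avi61}, and the evaluation of shallow circuits in small space is due to \citet{Bor77}. (Treating our numbers as arbitrary $O(\log n)$-bit words and applying the tree evaluation algorithm of \citet{CM24} would give space $O(\log n \log\log n)$.) Truncating a four-wise independent projection is a device of \citet{AN06}. The rounding in Section~\ref{sec:bounded} is the variable folding scheme of \citet{RS09}, together with their method of repairing an almost feasible solution. Degree reduction by expanders is standard and originates in \citet{PY91}. We include proofs of the last two in the forms that we need.

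\section{The algorithm} \label{sec:algorithm}

A logspace algorithm is a deterministic machine with a read-only input, a write-only output, and a work tape of size logarithmic in the input length. All parameters other than the instance are constants. We use freely that a constant number of logspace algorithms can be composed, by recomputing intermediate outputs on demand. We also use that, for constant $k$, there are $k$-wise independent sample spaces of polynomial size that can be enumerated in logspace, namely the values of the polynomials of degree less than $k$ over a field of characteristic two.

We write $\|X\|_{\max}$ for the largest absolute entry of a matrix, $X[J]$ for its principal submatrix on a tuple of indices $J$, and
\[
\mathcal{E}_n = \{ X \in \mathbb{R}^{n\times n} : X \succeq 0, ~ X(i,i) \le 1 \text{ for all } i \} ~.
\]
The objectives that we consider are sums of small convex terms,
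\begin{equation} \label{eqn:local}
R(X) = \sum_c \phi_c(X[J_c]) ~,
\end{equation}
in which each index occurs a bounded number of times. We look for $X \succeq 0$ whose value is within $\epsilon n$ of the minimum over $\mathcal{E}_n$. The iterate has the form $X = \sum_j \lambda_j u_j u_j^T$ with $\lambda_j > 0$ and $u_j \in [-1,1]^n$.

Let $S = -\nabla R(X)$ and $\bX \in \mathcal{E}_n$. By convexity,
\[
R(X) - R(\bX) \le \inner{S,\bX} - \inner{S,X} ~.
\]
If $\inner{S,X}$ is very negative, then shrinking all the coefficients $\lambda_j$ decreases $R$. This is the only correction we need. Otherwise a large gap forces $\inner{S,\bX} \ge \delta n$ for a constant $\delta$. It is then enough to find $u \in [-1,1]^n$ with $u^T S u \ge \gamma n$ for \emph{some} constant $\gamma>0$, which may be far smaller than $\delta$.

Algorithm~\ref{algo:greedy} alternates between these two moves. Throughout the paper $\delta \le 1$ is a power of two, and
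\begin{equation} \label{eqn:params}
\gamma = 2^{-32}\delta^6 , \qquad \sigma = 2^{-12}\delta^4 , \qquad K = 2^{12}\delta^{-2} , \qquad T = 32\,\delta^{-2} \lceil \log_2 (2n/\sigma) \rceil ~.
\end{equation}
The scaling of $R$ and the rounding of its gradient are specified in Appendix~\ref{app:main}.

\begin{algorithm}[t]
\caption{Greedy} \label{algo:greedy}
\begin{algorithmic}[1]
\STATE {\bf Input:} objective $R$ ~;~ tolerance $\delta$
\STATE {\bf Initialize:} $X = 0$
\LOOP
\STATE Let $S$ be $-\nabla R(X)$ rounded to constant precision, and let $u = \mathrm{Balanced}(S,\delta)$
\IF{$\inner{S,X} \le -\delta n$}
\STATE $X \leftarrow (1-\delta\gamma^2/16)\, X$
\ELSIF{$u^T S u \ge \gamma n$}
\STATE $X \leftarrow X + (\gamma/4)\, u u^T$
\ELSE
\RETURN $X$
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Finding a balanced direction}

Algorithm~\ref{algo:balanced} finds the vector $u$. It follows the covariance matrix $X_t$ of a power iteration with a matrix $A$, chosen so that directions on which $S$ exceeds $\delta/2$ grow. The counter $y_t(i)$ adds up the variance seen so far at coordinate $i$. When it reaches a constant, the coordinate is deleted for good. The diagonal matrix $M_t$, with entries $M_t(i) \in \{0,1\}$, marks the coordinates that are still alive.

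\begin{algorithm}[t]
\caption{Balanced} \label{algo:balanced}
\begin{algorithmic}[1]
\STATE {\bf Input:} symmetric matrix $S$ ~;~ tolerance $\delta$
\STATE {\bf Initialize:} $A = I + \frac{\delta}{16}\left(S - \frac{\delta}{2} I\right)$, ~$X_0 = \sigma I$, ~$y_0(i) = \sigma$, ~$M_{-1} = I$
\FOR{$t = 0,\ldots,T$}
\STATE Obtain estimates $\hat y_t(i)$ with $|\hat y_t(i) - y_t(i)| \le 1/2$
\STATE Set $M_t(i) = M_{t-1}(i)$ if $\hat y_t(i) < 3/2$, and $M_t(i) = 0$ otherwise
\STATE Set $X_{t+1} = A M_t X_t M_t A$ ~and~ $y_{t+1}(i) = M_t(i)\, y_t(i) + X_{t+1}(i,i)$
\ENDFOR
\STATE Let $P_0 = M_0$ and $P_t = M_t A P_{t-1}$
\FORALL{$(g_0,\ldots,g_T)$ in a space of $n(T+1)$ four-wise independent uniform signs}
\STATE Set $z = \sqrt{\sigma} \sum_{t=0}^T P_t g_t$
\STATE Form $\bar z$ by clipping each $z_i$ to $[-K,K]$ and rounding it toward zero to a multiple of $1/K$
\ENDFOR
\RETURN $u = \bar z/K$ for the first $\bar z$ that maximizes $\bar z^T S \bar z$
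\end{algorithmic}
\end{algorithm}

After $T$ rounds no direction of significant growth is left among the live coordinates. Hence, if $\inner{S,\bX} \ge \delta n$, a constant fraction of the coordinates must have been deleted. The variance that caused these deletions was produced by directions on which $S$ is positive. Summing the covariances over time therefore gives a matrix with bounded diagonal that correlates with $S$, and the last lines sample a vector from it.

\subsection{Working without carries}

The numbers in Algorithm~\ref{algo:balanced} have $\Theta(\log n)$ bits. We cannot simply drop the low bits, because the contribution of a single eigenvector may start at order $1/n$. A recursive evaluation that keeps one number per round would therefore use $\log^2 n$ bits.

We keep all numbers exactly, but in a redundant positional notation. In this notation each digit at time $t+1$ depends on a constant number of digits at time $t$, and the two leading digits give the estimate in Step 4. The recursion then passes single digits rather than whole numbers.

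\section{Analysis} \label{sec:analysis}

We prove two results. The first says that Algorithm~\ref{algo:balanced} finds a useful direction whenever some matrix in $\mathcal{E}_n$ correlates with $S$. The second says that Algorithm~\ref{algo:greedy} turns this weak guarantee into near-optimality. Both proofs are in the appendix.

\begin{theorem} \label{thm:oracle}
Fix $\delta$ and integers $d,b$. Let $S \in \mathbb{R}^{n \times n}$ be symmetric, with entries in $2^{-b}\mathbb{Z}$, at most $d$ non-zero entries per row, and $\sum_j |S(i,j)| \le 1$ for all $i$. Then Algorithm~\ref{algo:balanced} can be implemented in logspace, and its output $u \in [-1,1]^n$ has entries in $K^{-2}\mathbb{Z}$. If $\inner{S,\bX} \ge \delta n$ for some $\bX \in \mathcal{E}_n$, then $u^T S u \ge \gamma n$.
\end{theorem}

The constant $\gamma$ does not depend on $d$ or $b$, which affect only the space bound. To state the second result we make the class of objectives precise.

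\begin{definition}[local objective]
Fix constants $D,\beta$ and a finite set $\Phi$ of functions, each defined on the symmetric matrices of some order between $1$ and $D$. Assume that each $\phi \in \Phi$ is non-negative, convex, Lipschitz and differentiable, and satisfies
\[
\phi(Y+Z) \le \phi(Y) + \inner{\nabla\phi(Y),Z} + \beta \|Z\|_F^2 \qquad \text{for all } Y,Z ~.
\]
A local objective is a function of the form (\ref{eqn:local}), where $\phi_c \in \Phi$, each $J_c$ is a tuple of distinct elements of $[n]$, and each element of $[n]$ lies in at least one and at most $D$ of the tuples. It is given as the list of pairs $(\phi_c,J_c)$.
\end{definition}

\begin{theorem} \label{thm:main}
Fix $D$, $\Phi$ and $\epsilon \in (0,1)$. There is a logspace algorithm that, given a local objective $R$, outputs $r = O(\epsilon^{-12})$ coefficients $\lambda_j > 0$ and vectors $u_j \in [-1,1]^n$ such that $X = \sum_{j=1}^r \lambda_j u_j u_j^T$ satisfies
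\[
R(X) \le R(\bX) + \epsilon n \qquad \text{for all } \bX \in \mathcal{E}_n ~.
\]
The coefficients and the entries of the vectors lie in a finite set that depends only on $D,\Phi,\epsilon$.
\end{theorem}

The last sentence of the theorem is what makes rounding easy, as we see next.

\section{Application I: Constraint Satisfaction with Bounded Degree} \label{sec:bounded}

Fix a finite set $\Lambda$ of payoffs with rational values. We allow a variable to be repeated within a constraint. Let $V_c$ be the set of distinct variables of constraint $c$, and let $f_c : [q]^{V_c} \to [0,1]$ be its payoff as a function of these variables. Variables that occur in no constraint are ignored.

For a signed measure $\mu$ on $[q]^V$, let $\Mom(\mu)$ be the matrix indexed by $V \times [q]$ whose $((i,a),(j,b))$ entry is $\mu(x_i = a,\, x_j = b)$. A solution of the \emph{basic SDP} consists of a unit vector $v_0$, vectors $v_{i,a}$ with $\sum_a v_{i,a} = v_0$ for every variable $i$, and a probability distribution $\mu_c$ on $[q]^{V_c}$ for every $c$. It is required that the Gram matrix of $(v_{i,a})_{i \in V_c, a \in [q]}$ equal $\Mom(\mu_c)$. The value of the solution is $\sum_c w_c \mathbb{E}_{\mu_c} f_c$, and $\sdp(\I) \ge \opt(\I)$ denotes the largest value. The integrality gap curve is the non-decreasing function
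\[
\Gap_\Lambda(s) = \inf \{ \opt(\I) : \I \text{ is an instance over } \Lambda \text{ with } \sdp(\I) \ge s \} ~.
\]

To apply Theorem~\ref{thm:main} we replace the consistency requirement by a penalty. Let $h(s) = \sqrt{1+s^2} - 1$, and for a constant $W>0$ define
\begin{equation} \label{eqn:penalty}
\phi_c(Y) = \min_{\mu} \Big[\, 1 - \mathbb{E}_\mu f_c + W\, h\big(\|Y - \Mom(\mu)\|_F\big) \Big] ~,
\end{equation}
where $\mu$ ranges over the probability distributions on $[q]^{V_c}$.

\begin{lemma} \label{lem:smooth}
If every variable occurs in a bounded number of constraints, then $R(X) = \sum_c \phi_c(X[V_c \times [q]])$ is a local objective.
\end{lemma}
\begin{proof}
Only finitely many functions $\phi_c$ can occur, and they are non-negative. The function $H(Z) = h(\|Z\|_F)$ is convex and $1$-Lipschitz, and its Hessian is at most the identity. The bracket in (\ref{eqn:penalty}) is therefore jointly convex in $(Y,\mu)$ and $W$-Lipschitz in $Y$, so $\phi_c$ is convex and $W$-Lipschitz. Let $\mu$ attain the minimum at $Y$. Using the same $\mu$ at $Y+Z$ gives
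\[
\phi_c(Y+Z) \le \phi_c(Y) + \inner{W \nabla H(Y - \Mom(\mu)), Z} + \tfrac{W}{2} \|Z\|_F^2 ~.
\]
A convex function with such an upper bound is differentiable at $Y$, with the indicated gradient.
\end{proof}

A penalty gives consistency only approximately. The next lemma repairs this and, at the same time, merges variables with equal vectors. Given a partition of the variables into \emph{types}, the \emph{folded} instance is obtained by replacing each variable with its type. It is again an instance over $\Lambda$.

\begin{lemma} \label{lem:fold}
For every $\epsilon \in (0,1)$ there is $\xi > 0$, depending only on $\epsilon,k,q$, with the following property. Suppose that vectors $v_{i,a}$ and distributions $\mu_c$ are given, and that for every $c$ the Gram matrix of $(v_{i,a})_{i \in V_c, a\in[q]}$ is within $\xi$ of $\Mom(\mu_c)$ in Frobenius norm. Suppose also that variables of the same type have the same vectors. Then the folded instance has SDP value at least $\sum_c w_c \mathbb{E}_{\mu_c} f_c - 3\epsilon$.
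\end{lemma}
\begin{proof}
The implied constants below depend only on $k$ and $q$. We take $\xi \le 1$, and we may assume that the vectors have dimension at least $q$.

We first repair each type. Let $U_\tau$ be the matrix whose $q$ columns are the vectors of type $\tau$. There is a probability vector $p_\tau$ such that $U_\tau^T U_\tau$ is within $\xi$ of $\diag(p_\tau)$. Write $U_\tau = O_\tau (U_\tau^T U_\tau)^{1/2}$, where $O_\tau$ has orthonormal columns, and let $v'_{\tau,a}$ be the columns of $O_\tau \diag(p_\tau)^{1/2}$. Positive semidefinite matrices satisfy $\|B^{1/2} - C^{1/2}\| \le \|B-C\|^{1/2}$ in operator norm, so each vector has moved by at most $\sqrt\xi$. Let $e$ be a unit vector in a new dimension, and set
\[
s_\tau = \sum_a v'_{\tau,a} ~, \qquad v''_{\tau,a} = p_\tau(a)\, e + \big(v'_{\tau,a} - p_\tau(a)\, s_\tau\big) ~.
\]
Then $\sum_a v''_{\tau,a} = e$, $\inner{v''_{\tau,a},e} = p_\tau(a)$, and $(v''_{\tau,a})_a$ has Gram matrix exactly $\diag(p_\tau)$.

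Now fix a constraint $c$. Choose one variable of each type that occurs in $V_c$. Let $\mu'_c$ be the marginal of $\mu_c$ on these variables, and let $f'_c$ be the folded payoff. If $i,j \in V_c$ have the same type, then
\[
\mu_c(x_i = x_j) \ge \sum_a \inner{v_{i,a},v_{j,a}} - q\xi = \sum_a \|v_{i,a}\|^2 - q\xi \ge 1 - 2q\xi ~.
\]
Hence $\mathbb{E}_{\mu'_c} f'_c \ge \mathbb{E}_{\mu_c} f_c - k^2 q \xi$.

Let $G$ be the Gram matrix of the vectors $v''$ of the types in $c$. Take two distinct types $\tau,\omega$ in $c$, and let $\pi$ be their joint distribution under $\mu'_c$. Up to errors $O(\sqrt\xi)$ we have
\[
\inner{v'_{\tau,a},v'_{\omega,b}} = \pi(a,b), \quad \inner{v'_{\tau,a},s_\omega} = p_\tau(a), \quad \inner{s_\tau,v'_{\omega,b}} = p_\omega(b), \quad \inner{s_\tau,s_\omega} = 1 ~.
\]
Expanding gives $\inner{v''_{\tau,a},v''_{\omega,b}} = \pi(a,b) + O(\sqrt\xi)$. Thus $\|G - \Mom(\mu'_c)\|_F = O(\sqrt\xi)$.

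Moreover, $G$ lies in the range of the linear map $\Mom$. Indeed, the block $G_{\tau\omega}$ has row sums $p_\tau$ and column sums $p_\omega$, so $G$ is the image of the signed measure
\[
x \mapsto \prod_\tau p_\tau(x_\tau) + \sum_{\tau < \omega} \big( G_{\tau\omega}(x_\tau,x_\omega) - p_\tau(x_\tau) p_\omega(x_\omega) \big) \prod_{\chi \ne \tau,\omega} p_\chi(x_\chi) ~,
\]
where all indices run over the types in $c$. Apply a fixed linear right inverse of $\Mom$ on its range to $G - \Mom(\mu'_c)$, and add the result to $\mu'_c$. This gives a signed measure $\nu_c$ with $\Mom(\nu_c) = G$ and $\|\nu_c - \mu'_c\|_1 = O(\sqrt\xi)$. Its total mass is the trace of a diagonal block of $G$, which is $1$.

Choose $\xi$ so that $\|\nu_c - \mu'_c\|_1 \le \epsilon q^{-k}$ and $k^2 q\xi \le \epsilon$. Then $(1-\epsilon)\nu_c + \epsilon \cdot \mathrm{uniform}$ is a probability distribution. These distributions are consistent with the vectors $\sqrt{1-\epsilon}\; v''_{\tau,a} \oplus \sqrt{\epsilon}\; \mathbf{1}[x_\tau = a]$, where the indicators belong to $L^2$ of the uniform distribution on assignments to all types. For every $\tau$ these vectors sum to the same unit vector. We thus have a feasible solution of the folded instance, in which constraint $c$ has value at least $(1-\epsilon)(\mathbb{E}_{\mu_c} f_c - 2\epsilon) \ge \mathbb{E}_{\mu_c} f_c - 3\epsilon$.
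\end{proof}

\begin{theorem} \label{thm:bounded}
Fix $\Lambda$, $d$ and $\epsilon \in (0,1)$. Given an instance $\I$ with equal weights in which every variable occurs in at most $d$ constraints, one can find in logspace an assignment of value at least $\Gap_\Lambda(\sdp(\I) - \epsilon) - \epsilon$.
\end{theorem}
\begin{proof}
Let $\epsilon' = \epsilon/5$, take $\xi$ from Lemma~\ref{lem:fold} for $\epsilon'$, and set $W = 2/(\epsilon' h(\xi))$. The objective of Lemma~\ref{lem:smooth} has dimension $n \le qkm$. Apply Theorem~\ref{thm:main} to it with accuracy $\epsilon'/(qk)$. Define the type of variable $i$ to be the array $(u_j(i,a))_{j \le r,\, a \in [q]}$. The number of types is bounded by a constant. We can therefore try all assignments that are constant on each type, and output the best one, in logspace.

The Gram matrix of an optimal SDP solution lies in $\mathcal{E}_n$ and has objective at most $m(1 - \sdp(\I))$. Let $\mu_c$ attain the minimum in (\ref{eqn:penalty}) at our output $X$, and let $\rho_c = \|X[V_c \times [q]] - \Mom(\mu_c)\|_F$. Then
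\[
\frac1m \sum_c \big( 1 - \mathbb{E}_{\mu_c} f_c + W h(\rho_c) \big) \le 1 - \sdp(\I) + \epsilon' \le 2 ~.
\]
So the average of $\mathbb{E}_{\mu_c} f_c$ is at least $\sdp(\I) - \epsilon'$, and at most $\epsilon' m$ constraints have $\rho_c > \xi$. Discard these constraints. The average over the others is at least $\sdp(\I) - 2\epsilon'$.

The vectors $v_{i,a} = (\sqrt{\lambda_j}\, u_j(i,a))_{j \le r}$ have Gram matrix $X$, and they depend on $i$ only through its type. By Lemma~\ref{lem:fold}, folding the remaining constraints gives an instance of SDP value at least $\sdp(\I) - 5\epsilon'$. This instance has an assignment of value at least $\Gap_\Lambda(\sdp(\I) - \epsilon)$. That assignment is among those we tried, and restoring the discarded constraints lowers its value by at most $\epsilon'$.
\end{proof}

\section{Application II: Max-Cut and General Constraint Satisfaction} \label{sec:general}

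We now allow arbitrary degrees and arbitrary weights, given as positive binary integers up to normalization. We use expanders of every size. For each $\kappa > 0$ there is a constant $\Delta$ such that, for every $s$, one can construct in space $O(\log s)$ a $\Delta$-regular undirected multigraph on $s$ vertices whose transition matrix has norm at most $\kappa$ on the vectors of mean zero (see \citealp{MRSV19}; duplicating edges makes the degree the same for all $s$).

\begin{theorem} \label{thm:csp}
Fix $\Lambda$ and $\epsilon \in (0,1)$. There is a deterministic logspace algorithm that, given any instance $\I$ over $\Lambda$, outputs an assignment $x$ with
\[
\val_\I(x) \ge \Gap_\Lambda(\sdp(\I) - \epsilon) - \epsilon ~.
\]
\end{theorem}
\begin{proof}
Let $\epsilon' = \epsilon/4$. We first remove the weights. If the largest weight has $b$ bits, delete the last $\max\{0,\, b - 1 - \lceil \log_2(m/\epsilon') \rceil\}$ bits of every weight. This discards at most an $\epsilon'$ fraction of the total weight and leaves integers of size at most $4m/\epsilon'$. Repeat each constraint that many times, and call the result $\I_1$. The value of every assignment changes by at most $\epsilon'$, and $\sdp(\I_1) \ge \sdp(\I) - \epsilon'$.

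Next we reduce the degree. The variables of a new instance $\I_2$ are the occurrences $(c,i)$, where $c$ is a constraint of $\I_1$ and $i \in V_c$. For each $i$, place an expander with $\kappa = \epsilon'/(k\sqrt q)$ on the $s_i$ occurrences of $i$. For each $c$ and each $(e_1,\ldots,e_k) \in [\Delta]^k$, make a copy of $c$ in which the $j$th element $i$ of $V_c$ is replaced by the $e_j$th neighbor of $(c,i)$. Every variable of $\I_2$ occurs in $\Delta^k$ constraints. Giving each occurrence of $i$ the vectors of $i$ shows that $\sdp(\I_2) \ge \sdp(\I_1)$. Theorem~\ref{thm:bounded} therefore yields an assignment $x'$ with
\[
\val_{\I_2}(x') \ge \Gap_\Lambda(\sdp(\I) - 2\epsilon') - \epsilon' ~.
\]

It remains to decode $x'$. Let $\pi_{c,i}$ be the distribution of its label at a random neighbor of $(c,i)$, and let $\pi_i$ be the distribution of its label at a random occurrence of $i$. Then $\val_{\I_2}(x')$ is the average over $c$ of the expectation of $f_c$ under $\prod_{i \in V_c} \pi_{c,i}$. Applying the expansion bound to the indicator vector of each label, and summing over the labels, gives
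\[
\sum_{c \,:\, i \in V_c} \|\pi_{c,i} - \pi_i\|_2^2 \le \kappa^2 s_i ~.
\]
So $\|\pi_{c,i} - \pi_i\|_1$ is at most $\kappa\sqrt q$ on average over all occurrences. Replacing every $\pi_{c,i}$ by $\pi_i$ thus costs at most $k\kappa\sqrt q = \epsilon'$.

Finally, draw the labels $x_i$ in a $k$-wise independent way, each from a distribution within $\epsilon'/k$ of $\pi_i$ in $\ell_1$. The expected value in $\I_1$ is at least $\val_{\I_2}(x') - 2\epsilon'$. Enumerate the sample space and output the best assignment. Its value in $\I$ is at least $\Gap_\Lambda(\sdp(\I) - 2\epsilon') - 4\epsilon'$. Each of these steps takes logarithmic space.
\end{proof}

Let $\alpha_\Lambda$ be the infimum of $\opt(\I)/\sdp(\I)$ over the instances with $\sdp(\I) > 0$. We obtain:

\begin{corollary} \label{cor:ratio}
For every $\Lambda$ and $\epsilon > 0$, problem (\ref{eqn:csp}) has a deterministic logspace $(\alpha_\Lambda - \epsilon)$-approximation. In particular, a cut of weight at least $0.878$ times the maximum can be found in logspace in any graph with non-negative edge weights.
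\end{corollary}
\begin{proof}
Delete the constraints with $f_c \equiv 0$, which does not affect approximation ratios. If none remain, every assignment is optimal. Otherwise a uniformly random assignment shows that $\opt(\I) \ge c_\Lambda$ for a constant $c_\Lambda > 0$. Since $\Gap_\Lambda(s) \ge \alpha_\Lambda s$, Theorem~\ref{thm:csp} with accuracy $\epsilon c_\Lambda/2$ gives value at least $\alpha_\Lambda \opt(\I) - \epsilon c_\Lambda \ge (\alpha_\Lambda - \epsilon)\opt(\I)$.

For Max-Cut, the unit vectors $v_{i,1} - v_{i,2}$ turn a solution of the basic SDP into a solution of the relaxation of \citet{GW95} with the same value. Their analysis gives $\alpha_\Lambda \ge 0.87856$.
\end{proof}

In the same way, the analysis of \citet{LLZ02} gives the ratio $0.94$ for Max-2SAT, compared with the logspace ratio $\sqrt2/2$ mentioned in the introduction.

Assuming the Unique Games Conjecture, it is NP-hard to approximate (\ref{eqn:csp}) within $\alpha_\Lambda + \epsilon$, for every $\Lambda$ and $\epsilon>0$ \citep{Rag08,RS09}. Under that conjecture and $\mathrm{P} \ne \mathrm{NP}$, Corollary~\ref{cor:ratio} therefore shows that logspace and polynomial time have the same approximation threshold for every $\Lambda$. For Max-Cut, a recent preprint announces the matching hardness without the conjecture \citep{OAI26}. None of our proofs uses a hardness result.

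\section{Discussion}

A weak rank-one step, combined with a correction, solves local semidefinite programs in a constant number of iterations, and the weak step fits in logarithmic space. The constants are large, and the exponent of the running time grows as $\epsilon$ decreases, so this is a statement about complexity rather than a practical solver. We also keep the arity and the alphabet fixed.

It would be interesting to know whether the same ratios can be achieved in $\mathrm{NC}^1$. The circuit in Appendix~\ref{app:oracle} has logarithmic depth, but its wiring depends on the input graph, and evaluating it requires following walks of logarithmic length in that graph.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:oracle}} \label{app:oracle}

Write $\eta = \delta/16$ and $B = S - \frac\delta2 I$, so that $A = I + \eta B$. The operator norm of a symmetric matrix is at most its largest absolute row sum. Hence $\|S\| \le 1$ and $\|B\| \le 2$. It follows that $A$ is positive definite, and its absolute row sums and its norm are at most $9/8$. Define
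\[
Z_t = M_t X_t M_t = \sigma P_t P_t^T ~, \qquad Y = \sum_{t=0}^T Z_t ~.
\]

We record what the deletion rule guarantees, whichever estimates are used in Step 4. As long as $M_{t-1}(i) = 1$ we have $y_t(i) = \sum_{s \le t} X_s(i,i)$. This sum is at most $2$ if $i$ survives round $t$, and at least $1$ if $i$ is deleted in round $t$. Consequently,
\begin{equation} \label{eqn:facts}
Y(i,i) \le 2 ~\text{ for all } i ~, \qquad n_{\mathrm{del}} \le \sum_{t=0}^T \tr\, X_t ~,
\end{equation}
where $n_{\mathrm{del}}$ is the number of deleted coordinates. Also, $Z_t$ is positive semidefinite with diagonal at most $2$, so $\|Z_t\|_{\max} \le 2$. Therefore
\begin{equation} \label{eqn:range}
\|X_{t+1}\|_{\max} \le 2 (9/8)^2 \le 3 ~, \qquad 0 \le y_{t+1}(i) \le 5 ~.
\end{equation}
The bounds (\ref{eqn:range}) use the accuracy of the estimates only up to time $t$.

The key lemma says that deletions cannot hide a growing direction on the live coordinates. It relies on the fact that the sets of live coordinates are nested.

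\begin{lemma} \label{lem:growth}
Let $w$ be a unit vector with $M_T w = w$, and let $\rho = w^T A w$. Then $\|P_T\| \ge \rho^T$.
\end{lemma}
\begin{proof}
We run the iteration backwards. Let $w_T = w$ and $w_t = M_t A w_{t+1}$ for $t<T$. Then $w_0$ is the image of $w$ under the transpose of $P_T$. We show by downward induction that
\[
\inner{w_t, A w_t} \ge \rho \|w_t\|^2 \qquad \text{and} \qquad \|w_t\| \ge \rho^{T-t} ~.
\]
Both hold for $t = T$. Suppose that they hold for $t+1$. Since $M_t M_{t+1} = M_{t+1}$, we have $M_t w_{t+1} = w_{t+1}$. Thus $w_t = C w_{t+1}$, where $C = M_t A M_t \succeq 0$. Let $a_j = \inner{w_{t+1}, C^j w_{t+1}}$. Then
\[
a_0 = \|w_{t+1}\|^2, \quad a_1 = \inner{w_{t+1}, A w_{t+1}}, \quad a_2 = \|w_t\|^2, \quad a_3 = \inner{w_t, A w_t} ~.
\]
The Cauchy--Schwarz inequality gives $a_1^2 \le a_0 a_2$ and $a_2^2 \le a_1 a_3$. Hence $a_3/a_2 \ge a_2/a_1 \ge a_1/a_0 \ge \rho$, which proves both claims for $t$.
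\end{proof}

\begin{lemma} \label{lem:Y}
If $\inner{S,\bX} \ge \delta n$ for some $\bX \in \mathcal{E}_n$, then $\inner{S,Y} \ge \delta^2 n/128$.
\end{lemma}
\begin{proof}
Let $w$ and $\rho$ be as in Lemma~\ref{lem:growth}. Then $\sigma \rho^{2T} \le \tr\, Z_T \le 2n$. Since $1+a \ge 2^a$ for $a \in [0,1]$, the choice of $T$ gives $(1+\delta^2/64)^{2T} \ge 2n/\sigma$. So $\rho \le 1 + \delta^2/64 = 1 + \eta\delta/4$, which means $w^T S w \le 3\delta/4$. This holds for every unit vector on the live coordinates, and therefore $M_T S M_T \preceq \frac{3\delta}{4} I$.

The entries of $\bX$ are at most $1$ in absolute value. The entries of $S$ in deleted rows or columns have total absolute value at most $2 n_{\mathrm{del}}$. Thus
\[
\delta n \le \inner{S,\bX} \le \inner{M_T S M_T, \bX} + 2 n_{\mathrm{del}} \le \tfrac34 \delta n + 2 n_{\mathrm{del}} ~,
\]
and so $n_{\mathrm{del}} \ge \delta n/8$.

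Next, $\tr\, X_{t+1} = \inner{A^2,Z_t} \ge 0$ and $\tr\, Z_t \le \tr\, X_t$. Together with (\ref{eqn:facts}) this gives
\begin{equation} \label{eqn:balance}
\max\{ n_{\mathrm{del}},\, \tr\, Y \} \le \sum_{t=0}^T \tr\, X_t \le \sigma n + \inner{A^2,Y} ~.
\end{equation}
We use (\ref{eqn:balance}) twice. First, $A^2 \preceq 2I$ implies
\[
\tr\, Y \ge \tfrac12 (\delta/8 - \sigma)\, n \ge \delta n/32 ~.
\]
Second, $A^2 \preceq I + 2\eta B + 4\eta^2 I$ implies $0 \le \sigma n + 2\eta \inner{B,Y} + 4\eta^2\, \tr\, Y$. Substituting $B$ and $\eta$, we conclude that
\[
\inner{S,Y} \ge \frac{3\delta}{8}\, \tr\, Y - \frac{8\sigma n}{\delta} \ge \frac{3\delta^2 n}{256} - \frac{\delta^2 n}{256} = \frac{\delta^2 n}{128} ~. \qedhere
\]
\end{proof}

\begin{lemma} \label{lem:space}
There is a choice of the estimates in Step 4 for which the bits $M_t(i)$ can be computed in logspace.
\end{lemma}
\begin{proof}
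Fix a constant power of two $Q \ge 16$ such that $Q\sigma$ and all products $Q\,A(i,i')A(j,j')$ are integers. We represent each number $x$ among the $X_t(i,j)$ and the $y_t(i)$ exactly, in the form
\begin{equation} \label{eqn:digits}
x = \sum_{\ell \ge 0} x[\ell]\, Q^{-\ell} ~, \qquad x[\ell] \in \mathbb{Z} ~, \quad |x[\ell]| \le 3Q ~,
\end{equation}
with $x[\ell] = 0$ for $\ell > t+1$. The estimate in Step 4 is $\hat x = x[0] + x[1]/Q$. Its error is at most $3Q \sum_{\ell \ge 2} Q^{-\ell} = 3/(Q-1) < 1/2$, as required. At time $0$ every number is $0$ or $\sigma$, and we use only the digit $x[1] = Qx$.

Suppose that the numbers up to time $t$ are represented in this way. We have
\[
X_{t+1}(i,j) = \sum_{i',j'} A(i,i')\, A(j,j')\, M_t(i')\, M_t(j')\, X_t(i',j') ~,
\]
and $y_{t+1}(i)$ is this sum for $j=i$, plus $M_t(i) y_t(i)$. So each number at time $t+1$ has the form $x' = Q^{-1} \sum_p \alpha_p x_p$, where the $x_p$ are at most $(d+1)^2+1$ numbers at time $t$. The $\alpha_p$ are integers, determined by $A$ and by a constant number of bits of $M_t$, and $\sum_p |\alpha_p| \le (1 + (9/8)^2)\, Q \le 3Q$.

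For $\ell \ge 0$ let $e_\ell = \sum_p \alpha_p x_p[\ell]$. Then $|e_\ell| \le 9Q^2$ and $x' = \sum_\ell e_\ell Q^{-\ell-1}$. Write
\[
e_\ell = a_\ell + b_\ell Q + c_\ell Q^2 \qquad \text{with integers} \quad 0 \le a_\ell, b_\ell < Q ~, \quad |c_\ell| \le 9 ~,
\]
and define
\[
x'[0] = Q c_0 + b_0 + c_1 ~, \qquad x'[\ell] = a_{\ell-1} + b_\ell + c_{\ell+1} \quad (\ell \ge 1) ~.
\]
Collecting powers of $Q$ shows that these digits represent $x'$, and they vanish for $\ell > t+2$. For $\ell \ge 1$ we have $|x'[\ell]| \le 2Q + 9 \le 3Q$. For the leading digit, (\ref{eqn:range}) gives
\[
|x'[0]| \le |x'| + 3Q \sum_{\ell \ge 1} Q^{-\ell} \le 5 + \frac{3Q}{Q-1} \le 3Q ~.
\]
Thus (\ref{eqn:digits}) holds at time $t+1$.

Now regard the digits and the bits $M_t(i)$ as the gates of a circuit. A digit at time $t+1$ depends on at most three digits of each $x_p$ and on a constant number of bits of $M_t$. The bit $M_t(i)$ depends on $M_{t-1}(i)$ and on two digits of $y_t(i)$. The circuit therefore has constant fan-in, values in a set of constant size, and depth at most $2T+2 = O(\log n)$. A gate is named by its kind and by the indices $t,i,j,\ell$, which take $O(\log n)$ bits. From this name and from $S$ we can compute in logspace the names of its inputs and the function that it applies to them.

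We evaluate a gate by depth-first search, storing its name once. For each level of the current path we store only which input is being evaluated and the values of the inputs already finished. This is $O(1)$ bits per level. Whenever the name of the current gate is needed, we recompute it by following the stored path from the top, reusing the same work space at each step. The total space is $O(\log n)$.
\end{proof}

We can now prove the theorem. Suppose that $\inner{S,\bX} \ge \delta n$ for some $\bX \in \mathcal{E}_n$, and choose the signs uniformly from the sample space. Then $\mathbb{E}\, z z^T = Y$. Each $z_i$ is a linear form in four-wise independent signs, so (\ref{eqn:facts}) gives $\mathbb{E}\, z_i^2 \le 2$ and $\mathbb{E}\, z_i^4 \le 3\, Y(i,i)^2 \le 12$.

We always have $|\bar z_i| \le |z_i|$. The difference $|z_i - \bar z_i|$ is at most $1/K$ when $|z_i| \le K$, and at most $z_i^2/K$ otherwise. Hence $\mathbb{E} \|z - \bar z\|^2 \le 13 n/K^2$, and
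\[
\mathbb{E}\, |z^T S z - \bar z^T S \bar z| \le 2\, \mathbb{E} \big[ \|z - \bar z\| \, \|z\| \big] \le \frac{2\sqrt{26}\, n}{K} \le \frac{\delta^2 n}{256} ~.
\]
By Lemma~\ref{lem:Y}, $\mathbb{E}\, \bar z^T S \bar z \ge \delta^2 n/256$. The best point of the sample space therefore gives $u^T S u \ge \delta^2 n/(256 K^2) = \gamma n$.

It remains to bound the space used after the first loop. The number $(P_t g_t)_i$ is a sum over the walks of length $t$ that start at $i$ and follow non-zero entries of $A$. Each walk is described by $O(T)$ bits. Its contribution is the product of $t$ entries of $A$, the mask bits along the walk, and one sign, and so it has $O(T)$ bits. By Lemma~\ref{lem:space} we can enumerate the walks and add their contributions exactly in logspace. We can therefore compute each $\bar z_i$, evaluate $\bar z^T S \bar z$, and maximize over the sample space, all in logspace. \qed

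\subsection{Proof of Theorem~\ref{thm:main}} \label{app:main}

Multiply all the functions in $\Phi$, and $\epsilon$, by a small constant that depends only on $\Phi$ and $D$. We may then assume that each $\phi \in \Phi$ satisfies
\[
\phi(0) \le \frac1D ~, \qquad \|\nabla \phi(Y)\|_{\max} \le \frac{1}{D^2} ~, \qquad \phi(Y+Z) \le \phi(Y) + \inner{\nabla\phi(Y),Z} + \frac{\|Z\|_{\max}^2}{D} ~.
\]
There are at most $Dn$ terms, so $R(0) \le n$. Let $\delta$ be the largest power of two that is at most $\epsilon/3$, and set $\zeta = \delta\gamma/8$ and $\theta = \delta\gamma^2/16$. Fix $b$ with $D^2 2^{-b} \le \zeta$.

In Step 4 of Algorithm~\ref{algo:greedy}, round each entry of each $-\nabla\phi_c(X[J_c])$ toward zero to a multiple of $2^{-b}$, and add these blocks to form $S$. At most $D^2$ block entries contribute to a row. So $S$ meets the conditions of Theorem~\ref{thm:oracle} with $d = D^2$, and the absolute row sums of $S + \nabla R(X)$ are at most $\zeta$. For every symmetric $Z$, convexity and smoothness now give
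\begin{equation} \label{eqn:step}
-\zeta n \|Z\|_{\max} ~\le~ R(X+Z) - R(X) + \inner{S,Z} ~\le~ \zeta n \|Z\|_{\max} + n \|Z\|_{\max}^2 ~.
\end{equation}

Consider a step that adds $\frac\gamma4 uu^T$. By (\ref{eqn:step}) and $\zeta \le \gamma/4$, it decreases $R$ by at least
\[
\left( \frac{\gamma^2}{4} - \frac{\zeta\gamma}{4} - \frac{\gamma^2}{16} \right) n \ge \frac{\gamma^2 n}{8} ~.
\]
Suppose inductively that no step so far has increased $R$. Since $R \ge 0$ and $R(0) \le n$, at most $8/\gamma^2$ components have been added. Each has coefficient at most $\gamma/4$, so $\|X\|_{\max} \le 2/\gamma$. By (\ref{eqn:step}) with $Z = -\theta X$, a shrinking step then decreases $R$ by at least
\[
\left( \theta\delta - \frac{2\zeta\theta}{\gamma} - \frac{4\theta^2}{\gamma^2} \right) n = \frac{\theta\delta n}{2} = \frac{\delta^2\gamma^2 n}{32} ~.
\]
This completes the induction. The algorithm therefore stops after at most $32/(\delta\gamma)^2$ updates, with $r \le 8/\gamma^2 = O(\epsilon^{-12})$ components.

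When it stops, $\inner{S,X} > -\delta n$ and $u^T S u < \gamma n$. By Theorem~\ref{thm:oracle}, the second inequality implies $\inner{S,\bX} < \delta n$ for every $\bX \in \mathcal{E}_n$. The left inequality in (\ref{eqn:step}), with $Z = \bX - X$, yields
\[
R(X) - R(\bX) \le \inner{S,\bX} - \inner{S,X} + \zeta n \left(1 + \frac{2}{\gamma}\right) \le 3\delta n \le \epsilon n ~.
\]

Finally we bound the space. The number of updates is bounded by a constant, so the coefficients $\lambda_j$ lie in a fixed finite set of dyadic numbers. So do the entries of the $u_j$. Hence only finitely many matrices $X[J_c]$ can ever occur, and their rounded gradients form a fixed table that is built into the machine. One iteration maps the objective and the current list of pairs $(\lambda_j,u_j)$ to the next list. It consists of table lookups, one call to Algorithm~\ref{algo:balanced}, and two sums of $O(n)$ numbers of constant precision, so it runs in logspace. The whole algorithm is a composition of a constant number of such maps. \qed

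\end{document}
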